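# Uniform Approximation by Neural Networks via Rounding

Claude

*Autonomous unpublished manuscript*

Let $f$ be an integral of the step functions $\sigma(v\cdot x+b)$ against a bounded density. Makovoz showed that $f$ can be approximated uniformly on the unit ball of $\mathbf R^d$ by a linear combination of $n$ such functions, with error $O(n^{-1/2-1/(2d)}\sqrt{\log n})$. We give a short, self-contained proof. The parameters $(v,b)$ are rounded twice, coarsely and finely, and the difference of the two resulting networks is replaced by an ordinary sample mean. The argument allows an arbitrary distribution of the directions $v$.

## 1

This note concerns the replacement of a continuous superposition of step functions by a finite one. Let $D$ be the closed unit ball and $S_d$ the unit sphere of $\mathbf R^d$, and let $\|f\|:=\sup_{x\in D}|f(x)|$. Put $\sigma(t):=1$ for $t\geqslant0$ and $\sigma(t):=0$ for $t<0$. A *neuron* is a function

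$$\sigma_q(x):=\sigma(v\cdot x+b),\qquad q=(v,b)\in\mathbf R^d\times\mathbf R,$$

and a *network* is a finite linear combination of neurons. The functions to be approximated are

$$f(x)=\int_Q c(q)\,\sigma_q(x)\,d\mu(q),\qquad Q:=S_d\times[-1,1],\quad \mu:=\mu_1\times\mu_2, \tag{1}$$

where $\mu_1$ is a Borel probability measure on $S_d$ and $\mu_2$ is Lebesgue measure. The letter $C$ stands for various constants depending on $d$ alone.

For integrable $c$, Barron [2] found networks of $n$ neurons with uniform error $O(n^{-1/2})$. For bounded $c$ and rotation-invariant $\mu_1$, Makovoz [8, Theorem 2] obtained the following better estimate. We omit the invariance from the statement, since our proof makes no use of it.

**THEOREM.** *Let $f$ be given by* (1), *with $\|c\|_{L_\infty(Q,\mu)}\leqslant1$. For each $n\geqslant2$, some network $g$ of at most $n$ neurons satisfies*

$$\|f-g\|\leqslant Cn^{-1/2-1/(2d)}\sqrt{\log n}. \tag{2}$$

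The value $n=1$, at which the right side vanishes, has to be excluded in [8] as well.

Two methods have been used for estimates of this kind. The first is stratified sampling. In [8] one splits $c$ by sign, cuts $Q$ into clusters of controlled diameter and measure, draws a point from each with a density proportional to $c$, and counts the clusters met by a hyperplane. The passage from one $x$ to all $x$ then takes a second independent sample, a Vapnik–Chervonenkis symmetrization, and a conditioning argument with random signs. Beck's earlier bound for spherical caps [3] also rests on stratification. There the passage to the supremum is made by enclosing each set between two members of a finite family; Bilyk and Lacey [4] give a full account of this technique. Klusowski and Barron [6] combine stratification with an entropy integral to treat Lipschitz activation functions.

The second method is combinatorial discrepancy. Ma, Siegel, and Xu [7] used Matoušek's theorem on half-spaces [9] to prove (2) without the logarithm and with any finite signed measure in place of $c\,d\mu$. Siegel [10] extended this to other activation functions. These results are stronger than the one proved here, but they depend on Haussler's packing theorem and on repeated partial colorings.

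Our starting point is that the parameters in (1) can be rounded. As noted in [8], a single neuron cannot be rounded with small uniform error. At any given $x$, however, rounding with step $1/k$ changes only a fraction $C/k$ of all the neurons. We use this fact twice. A fine rounding changes $f$ negligibly and leaves only polynomially many points $x$ to be distinguished. A coarse rounding gives a small network and a remainder of small variance, which can be sampled directly from $\mu/2$. Thus no strata have to be built, measured, or tested against hyperplanes, and we need no symmetrization, enclosing family, or splitting by sign.

Subtracting a coarse approximation before sampling is the classical device of control variates, or two-level Monte Carlo (see [5]). Its closest use for networks is by Siegel and Xu [11], who work in spaces of type 2, a class that excludes the uniform norm. Ballarin, Gonon, and Grigoryeva [1] use a related device in $L_2$ for Lipschitz activation functions, and use stratification for the uniform norm. What we add is the double rounding, which makes the device work for $\sigma$ at every point of $D$.

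Section 2 contains two classical lemmas, with complete proofs. The theorem is proved in Section 3.

## 2

The first lemma is a form of Bernstein's inequality.

**LEMMA 1.** *Let $\Xi$ be a set of $N$ measurable functions on a probability space $(Q,P)$, each satisfying $|\xi|\leqslant1$ and $E\xi^2\leqslant V$. For every $n\geqslant 1$ and $0<\lambda\leqslant1$ there are points $q_1,\dots,q_n\in Q$ such that*

$$\Bigl|\frac1n\sum_{i=1}^n\xi(q_i)-E\xi\Bigr|\leqslant\lambda V+\frac{\log (2N)}{\lambda n}\qquad\text{for all }\xi\in\Xi .$$

*Proof.* Since $e^t\leqslant1+t+t^2$ for $|t|\leqslant1$, we have $Ee^{s\xi}\leqslant\exp(sE\xi+\lambda^2V)$ for $s=\pm\lambda$. Hence, for independent random points $\tilde q_1,\dots,\tilde q_n$ with distribution $P$,

$$E\sum_{\xi\in\Xi}\ \sum_{s=\pm\lambda}\exp\Bigl(s\sum_{i=1}^n\bigl(\xi(\tilde q_i)-E\xi\bigr)\Bigr)\leqslant2Ne^{n\lambda^2V}.$$

For some realization the double sum, and so each of its terms, is at most $2Ne^{n\lambda^2V}$. Take logarithms and divide by $\lambda n$. ∎

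The second is a crude version of Schläfli's count of the regions formed by hyperplanes.

**LEMMA 2.** *For any $M$ neurons on $\mathbf R^d$, the vector $(\sigma_{p_1}(x),\dots,\sigma_{p_M}(x))$ takes at most $(M+1)^d$ values as $x$ runs over $\mathbf R^d$.*

*Proof.* The cases $M=0$ and $d=0$ are trivial, and we use induction on $M$. The vector of the first $M-1$ neurons has at most $M^d$ level sets, all convex. If the last neuron takes both values on one of these sets, then the set meets the hyperplane $v_M\cdot x+b_M=0$, where $p_M=(v_M,b_M)$. By the induction hypothesis applied within this hyperplane, at most $M^{d-1}$ of the sets do so. The total is at most $M^d+M^{d-1}\leqslant(M+1)^d$. ∎

## 3

*Proof of the Theorem.* We may take $|c|\leqslant1$ everywhere. Equip $Q$ with the probability measure $P:=\mu/2$, so that $f(x)=2E[c(q)\sigma_q(x)]$.

For $q\in Q$, let $|q|_\infty\in(0,1]$ be the largest modulus of its $d+1$ coordinates. For a natural number $k$ put

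$$[q]_k:=\bigl\lfloor kq/|q|_\infty\bigr\rfloor,$$

the integer part being taken in each coordinate. This is an integer point on the surface of the cube $[-k,k]^{d+1}$, so it has at most $2(d+1)(2k+1)^d\leqslant Ck^d$ possible values. Consequently,

$$f_k(x):=2E\bigl[c(q)\,\sigma_{[q]_k}(x)\bigr]$$

is a network of at most $Ck^d$ neurons.

Fix $x\in D$. Multiplying $q=(v,b)$ by $k/|q|_\infty\geqslant k$ does not change the neuron, and taking integer parts then moves the argument of $\sigma$ by at most $d+1$. So $\sigma_{[q]_k}(x)\ne\sigma_q(x)$ forces $|v\cdot x+b|\leqslant(d+1)/k$. For each $v$ this confines $b$ to an interval of length $2(d+1)/k$. Therefore

$$P\{q:\ \sigma_{[q]_k}(x)\ne\sigma_q(x)\}\leqslant\frac{d+1}{k},\qquad\text{and hence}\qquad\|f-f_k\|\leqslant\frac{2(d+1)}k. \tag{3}$$

It is enough to obtain (2) for $n=m^d$, $m=2,3,\dots$, with a network of at most $Cn$ neurons. Indeed, for a prescribed number of neurons one takes the largest admissible $m$, or $g=0$ if there is none, and this affects only the constant in (2). For $d=1$ the network $f_n$ already suffices, by (3). Let $d\geqslant2$.

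The difference of the fine and the coarse networks is

$$f_n(x)-f_m(x)=2E\xi_x,\qquad \xi_x(q):=c(q)\bigl(\sigma_{[q]_n}(x)-\sigma_{[q]_m}(x)\bigr). \tag{4}$$

Here $|\xi_x|\leqslant1$, and $E\xi_x^2\leqslant2(d+1)/m$ by (3). The function $\xi_x$ is determined by the values at $x$ of at most $Cn^d$ fixed neurons. By Lemma 2, the number $N$ of distinct functions $\xi_x$, $x\in D$, thus satisfies $\log(2N)\leqslant C\log n$.

Apply Lemma 1 to these functions with $\lambda:=\sqrt{(m\log n)/n}$, which is at most 1 because $m\leqslant\sqrt n$ and $\log n\leqslant\sqrt n$. With the points $q_i$ so obtained, put

$$g(x):=f_m(x)+\frac2n\sum_{i=1}^n\xi_x(q_i). \tag{5}$$

This is a network of at most $Cm^d+2n\leqslant Cn$ neurons. By (3), (4), and Lemma 1,

$$\|f-g\|\leqslant\|f-f_n\|+\|f_n-g\|\leqslant C\Bigl(\frac1n+\frac\lambda m+\frac{\log n}{\lambda n}\Bigr)\leqslant C\sqrt{\frac{\log n}{mn}}.$$

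As $m=n^{1/d}$, this is (2). ∎

*Remarks.* (1) The neurons in (5) have integer parameters of modulus at most $n$, and the moduli of their coefficients add up to at most 6. One can have the parameters in $Q$ instead. A neuron that is not constant on $D$ is brought to this form by dividing $(v,b)$ by $|v|$, and the constant 1 equals $\sigma(v\cdot x+1)$ on $D$ for any $v\in S_d$.

(2) The freedom in the choice of $\mu_1$ is useful. Let a real function $f$ be given on $D$ by $f(x)=\int\hat f(\omega)e^{i\omega\cdot x}\,d\omega$, with $\hat f\in L_1(\mathbf R^d)$, and put

$$w(v):=\int_0^\infty r^d|\hat f(rv)|\,dr,\qquad B:=\int_{S_d}w(v)\,dv=\int_{\mathbf R^d}|\omega|\,|\hat f(\omega)|\,d\omega,$$

where $dv$ is surface measure. In [8] the rate (2) is derived for bounded $w$. The same computation now requires only Barron's condition $B<\infty$. We may suppose $B>0$. Inserting the identity

$$e^{irv\cdot x}=e^{-ir}+ir\int_{-1}^1\sigma(v\cdot x+b)\,e^{-irb}\,db,\qquad x\in D,$$

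into the Fourier integral and taking real parts, we find a constant $A$ such that

$$f(x)=A+\int_{S_d}\int_{-1}^1\gamma(v,b)\,\sigma(v\cdot x+b)\,db\,dv,\qquad \gamma(v,b):=\operatorname{Re}\int_0^\infty ir^d\hat f(rv)e^{-irb}\,dr.$$

Since $|\gamma|\leqslant w$, the function $(f-A)/B$ has the form (1) with $d\mu_1=w\,dv/B$ and $c=\gamma/w$, and the theorem applies to it. This consequence is also contained in the deeper result of [7].
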